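# Three Proposals per Round Suffice: Achieving Near-Greedy Action Selection with a Maximum Entropy Gaussian Actor for Quasi-Concave Critics without Plateaus

Claude

*Autonomous unpublished manuscript*

## Abstract

Many actor-critic algorithms approximate the greedy action by sampling $L$ proposals and letting the critic rank them. With $m$-dimensional actions, one round of selection needs exponentially many proposals. We prove that a constant number per round is enough when a single Gaussian actor is trained on the rankings by natural gradient with an entropy bonus. Suppose the critic is quasi-concave and has no plateau below the target level. With three proposals per round, the actor reaches the best $\varepsilon^m$ fraction of its initial ball in $\tilde O(m^3\log(1/\varepsilon))$ rounds with high probability. No smoothness, continuity or condition number is involved. For Lipschitz star-concave critics whose near-optimal actions form a bounded set, every nontrivial monotone ranking rule, including best-of-two, succeeds in $\tilde O(m^4\log^5(1/\varepsilon))$ rounds. This second result tolerates inverse-polynomial critic error. Both results use prescribed constant learning rates. The update is the exponential natural evolution strategy plus an entropy term. To our knowledge, these are the first polynomial guarantees for a method of this family on general nonsmooth concave objectives.

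## 1. Introduction

Policy improvement in reinforcement learning (RL) asks for an action that maximizes the critic. In continuous action spaces this step is commonly replaced by sampling. An actor proposes a few actions and the critic selects among them (Kalashnikov et al., 2018; Ghasemipour et al., 2021; Neumann et al., 2023).

The Ensemble Actor-Critic of Chen and Peng (2019) combines this mechanism with maximum entropy learning. Their Proposition 4 considers Gaussian policies and a unimodal Q-function with bounded derivatives. It states that selection among $L$ proposals matches greedy improvement as $L\to\infty$. Their experiments use $L=6$. The limit cannot account for such a small ensemble, because one round of selection needs a number of proposals exponential in the dimension.

A natural remedy is to train the actor on the critic's rankings and repeat. This is also the principle of the cross-entropy method and of evolution strategies with covariance adaptation. Its well-known danger is premature collapse, in which the Gaussian becomes narrow before it has found good actions. The convergence proofs known to us either treat quadratic objectives or give rates that depend on conditioning. They do not say whether a Gaussian trained on rankings can efficiently maximize an arbitrary concave function.

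In this paper we show that it can, when its update includes an entropy bonus and uses suitable learning rates. There are three main results.

- **An entropy floor.** Consider any action toward which the critic is nondecreasing along every segment. With high probability, it remains within polynomially many standard deviations of the actor's mean if it starts there (Proposition 2).
- **Three proposals.** For every quasi-concave critic without plateaus below the target, moving away from the worst of three proposals reaches the best $\varepsilon^m$ fraction of the initial ball in $\tilde O(m^3\log(1/\varepsilon))$ rounds (Proposition 3).
- **Any monotone rule.** For Lipschitz star-concave critics with a bounded near-optimal set, every nontrivial monotone ranking rule succeeds in polynomially many rounds. This includes best-of-$L$ for each fixed $L\ge2$ (Proposition 4).

The proofs show that the actor behaves like a randomized ellipsoid method. Selection reduces its volume, and the entropy bonus supplies the small expansion that keeps good actions inside.

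## 2. Related Work

Ghasemipour et al. (2021) and Bhandari et al. (2026) analyze the improvement obtained by selecting among samples from a given policy. Neumann et al. (2023) train an actor on top-ranked samples from an entropy-regularized proposal policy. Inflating the variance to delay collapse is an established heuristic (Szita and Lőrincz, 2006) for the cross-entropy method (Rubinstein, 1999).

Without its entropy term, our update is the exponential natural evolution strategy, or xNES (Glasmachers et al., 2010). It is closely related to CMA-ES (Hansen and Ostermeier, 2001; Ollivier et al., 2017). Covariance adaptation has been analyzed on quadratics and their monotone transformations (Akimoto, 2012; Beyer, 2014; Glasmachers and Krause, 2022; Gissler, 2024). Akimoto et al. (2022) prove linear convergence of elitist strategies on a wider class. They require a covariance of bounded condition number, and their rates depend on the shape of the level sets. Proposition 3 has neither restriction.

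Polynomial-time derivative-free convex optimization is known through other algorithms (Protasov, 1996; Bertsimas and Vempala, 2004; Lee et al., 2018). The best of these use about $m^2$ evaluations up to logarithmic factors, and we do not improve on that count. Our contribution is a guarantee for a plain stochastic policy update that uses no cutting planes, line searches or Markov chain sampling.

Several ideas in our analysis come from earlier work. Lee and Valiant (2016) optimize star-convex functions, even discontinuous ones, by an ellipsoid method. They split the effect of contracting a Gaussian toward the optimum into a mean term and a width term, as we do in Lemma 1(b). Lattimore and György (2023) keep the optimum inside the ellipsoid of an adaptive Gaussian in a value-based convex bandit algorithm. De et al. (2022) study the link between second moments and dilations of convex sets. We also use an inequality of Borell (2008) and a drift argument in the style of Hajek (1982).

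## 3. Preliminaries

This section introduces the selection problem and the learning rule.

### 3.1 The Action Selection Problem

Fix a state and write $Q:\mathbb R^m\to\mathbb R$ for the critic in that state. All functions are Borel measurable. The Euclidean norm is $|\cdot|$ and the closed unit ball is $B$. We consider two kinds of unimodality.

- $Q$ is *quasi-concave* if every set $\{Q\ge\tau\}$ is convex. It has *no plateau below* $\tau$ if $\{Q=\tau'\}$ has zero volume for all $\tau'<\tau$.
- $Q$ is *star-concave* about a maximizer $a^*$ if $Q((1-\lambda)a+\lambda a^*)\ge(1-\lambda)Q(a)+\lambda Q(a^*)$ for all $a$ and all $\lambda\in[0,1]$.

A concave function with a maximizer has both properties and has no plateau below its maximum. Some condition on plateaus is unavoidable, since the indicator of a tiny ball is quasi-concave.

The following elementary bound shows what is possible (see Appendix A for proof).

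**Proposition 1.** *Consider any randomized procedure that makes $L$ proposals in each of $T$ rounds and observes only their ranking within each round. There is $a^*\in B$ such that, for $Q(a)=-|a-a^*|$, some proposal is $\varepsilon$-optimal with probability at most $LT(L!)^{T-1}\varepsilon^m$.*

Thus $T=1$ or $L=1$ requires $\Omega(\varepsilon^{-m})$ proposals. For fixed $L\ge2$ and small $\varepsilon$, at least $\Omega(m\log(1/\varepsilon))$ rounds are needed.

### 3.2 A Rank-Based Maximum Entropy Framework

All proposals come from one actor $\mathcal N(\mu,AA^\top)$. A *ranking rule* is a nonzero vector of weights

$$\omega_1\ge\dots\ge\omega_L,\qquad \sum_i\omega_i=0 .$$

Best-of-$L$ selection corresponds to $(L-1,-1,\dots,-1)$. Rejecting the worst of three corresponds to $(1,1,-2)$.

> **Algorithm 1.** A rank-based maximum entropy actor.
>
> **Input:** a ranking rule $\omega$, rates $\eta,\beta,\alpha>0$ and a number of rounds $T$. Set $\mu_0=0$ and $A_0=I$.
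>
> **for** $t=0,\dots,T-1$ **do**
> 1. Draw independent $x_1,\dots,x_L\sim\mathcal N(0,I)$ and propose $a_i=\mu_t+A_tx_i$.
> 2. Order the samples $x_{(1)},\dots,x_{(L)}$ by decreasing critic value, breaking ties uniformly at random.
> 3. Set $v_t=\sum_i\omega_ix_{(i)}$ and $S_t=\sum_i\omega_ix_{(i)}x_{(i)}^\top$.
> 4. Set $\mu_{t+1}=\mu_t+\eta A_tv_t$ and $A_{t+1}=A_t\exp\big((\beta S_t+\alpha I)/2\big)$.
>
> **Output:** the proposal with the highest critic value over all rounds.

To interpret the update, write nearby Gaussians as the laws of $\mu+A(d+e^{N/2}x)$ with $N$ symmetric. The Fisher metric at $(d,N)=(0,0)$ is $|d|^2+\frac12\operatorname{tr}N^2$. The natural gradient of the rank-weighted log-likelihood is then $(v_t,S_t)$.

The Shannon entropy and every Rényi entropy of the actor equal $\log\det A$ plus a constant. Their natural gradient is $(0,I)$. Hence $\alpha I$ is an entropy bonus at the fixed temperature $\alpha/\beta$. Tsallis entropy of index $q\ne1$ would multiply this term by a factor proportional to $(\det A)^{1-q}$, which our analysis does not cover.

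The algorithm is unchanged by strictly increasing transformations of the critic. Any other initial Gaussian can be reduced to $\mathcal N(0,I)$ by an affine change of the actions.

Throughout, $c$ and $C$ denote positive constants that depend only on $\omega$ and may change between occurrences. For accuracy $\varepsilon\in(0,1)$ and failure probability $\delta\in(0,1/2]$, put

$$\Lambda=\log(3m/\varepsilon),\qquad \ell=C_0\log(m\Lambda/\delta),\tag{1}$$

where $C_0$ is sufficiently large in terms of $\omega$. In particular, $\ell$ exceeds any constant that we need. The notation $\tilde O$ hides powers of $\ell$.

## 4. An Entropy Floor for Rank-Based Learning

Call $b$ a *centre* of a function $f$ if

$$f((1-\lambda)a+\lambda b)\ge f(a)\qquad\text{for all }a\in\mathbb R^m,\ \lambda\in[0,1].$$

We will apply this notion to the capped critic $f=\min\{Q,\tau\}$, where $\tau$ is the target level. Capping has no effect on the algorithm until a proposal reaches the target. If $Q$ is quasi-concave, every action with $Q\ge\tau$ is a centre of $f$.

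The next result shows that the actor does not lose its centres (see Appendices B and C for proof).

**Proposition 2.** *Run Algorithm 1 with any ranking rule on any function $f$. Suppose that*

$$e^{-\ell/16}\le\beta\le\frac1{m\ell^2},\qquad 5\beta\sqrt\ell\le\eta\le1,\qquad \beta^2\ell^4\Big(m+\frac{\sqrt m}{\eta}\Big)\le\alpha\le1,\tag{2}$$

*and put $R=\eta/(\beta\sqrt\ell)$.*

*(a) For each centre $b\in2B$, with probability at least $1-CTe^{-\ell/4}$,*

$$|A_t^{-1}(b-\mu_t)|\le R\qquad\text{for all }t\le T.$$

*(b) If $2B$ contains a set of centres of volume at least $\varepsilon^m\operatorname{vol}(B)$, then with probability at least $1-CTe^{-\ell/4}$,*

$$\log\det A_T\ge-2m\Lambda\ell .$$

The proof compares the two updates. Selection can narrow the actor in the direction of a distant centre. Up to a small error, it can do so only if it also pulls the mean toward that centre. Since $\eta$ is much larger than $\beta$, the pull dominates. The entropy bonus absorbs the remaining error and the sampling noise.

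It now suffices to show that the entropy falls steadily for as long as no proposal reaches the target. The floor then forces a success.

## 5. Gaussian Actors for Near-Greedy Policy Improvement

We first treat quasi-concave critics with a particular class of ranking rules. We then treat all ranking rules for star-concave critics.

### 5.1 Building an Actor with Three Proposals

Let $Z_{(1)}\ge\dots\ge Z_{(L)}$ be the order statistics of $L$ independent standard normal variables, and define

$$\chi(\omega)=-\sum_i\omega_i\,\mathbb E Z_{(i)}^2 .$$

On a nonconstant linear critic, $\mathbb E\operatorname{tr}S_t=-\chi(\omega)$. We show that linear critics are the worst case: on every quasi-concave critic without plateaus, selection removes at least this much entropy in expectation.

The rule $(1,1,-2)$ has $\chi=3\sqrt3/(2\pi)$. More generally, $\chi>0$ for a rule that gives one weight to the best $k$ proposals and a smaller weight to the others, provided $L/2<k<L$. This leads to our main result (see Appendix D for proof).

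**Proposition 3.** *Let $\chi(\omega)>0$, for example $\omega=(1,1,-2)$. Set*

$$\eta=\frac1{\sqrt m},\qquad\beta=\frac1{m^2\ell^6},\qquad\alpha=\frac{\beta}{m\ell},\qquad T=\lceil m^3\Lambda\ell^8\rceil .$$

*Let $Q$ be quasi-concave with no plateau below $\tau$, and suppose that*

$$\operatorname{vol}\{a\in B:Q(a)\ge\tau\}\ge\varepsilon^m\operatorname{vol}(B).$$

*Then Algorithm 1 outputs an action with $Q\ge\tau$ with probability at least $1-\delta$.*

The level sets may be arbitrarily elongated and may have corners. The learning rates do not depend on the critic, and they depend on $\varepsilon$ only through $\log\log(1/\varepsilon)$. By Proposition 1, the dependence of $T$ on $\varepsilon$ is optimal up to powers of that quantity.

Constraints need no projection. Let the action space $\mathbb A$ be a convex body. By John's theorem we may choose coordinates with $B/m\subseteq\mathbb A\subseteq B$. Rank infeasible proposals below feasible ones, preferring those nearer to $\mathbb A$. We obtain a finite counterpart of the limit studied by Chen and Peng (see Appendix E for proof).

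**Corollary 1.** *Consider a Markov decision process with finite state space $\mathbb S$, action space $\mathbb A$, bounded rewards and discount $\gamma$. Let $\pi$ be a policy. Suppose that each $Q^\pi(s,\cdot)$ is either*

- *continuous and concave, with values in an interval of length $G$, or*
- *quasi-concave and $G$-Lipschitz, with no plateau below its maximum.*

*For $0<\epsilon\le G$, run the actor of Proposition 3 in each state with $\varepsilon=\epsilon/(2Gm)$ and failure probability $\delta/|\mathbb S|$. With probability at least $1-\delta$, the outputs form a feasible policy $\pi^e$ such that*

$$Q^\pi(s,\pi^e(s))\ge\max_aQ^\pi(s,a)-\epsilon\quad\text{for all }s,$$

$$\|V^*-V^{\pi^e}\|_\infty\le\gamma\|V^*-V^\pi\|_\infty+\frac{\epsilon}{1-\gamma}.$$

### 5.2 Building an Actor with Best-of-$L$ Selection

Best-of-$L$ selection has $\chi\le0$, so its entropy need not fall on a slope. The mean makes progress there instead. We measure the two kinds of progress together through the potential

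$$F_t=\log\det A_t+\frac{\beta}{4\eta}\,|A_t^{-1}(a^*-\mu_t)|^2.\tag{3}$$

Up to a constant, this is the negative log-density at $a^*$ of a widened copy of the actor. It yields a guarantee for every ranking rule, even when the learned critic is inexact (see Appendix F for proof).

**Proposition 4.** *Let $\omega$ be any ranking rule with $L\ge2$. Set*

$$\eta=\frac1{m\Lambda\ell^3},\qquad\beta=\frac1{m^3\Lambda^3\ell^9},\qquad\alpha=\frac{\beta}{m\Lambda\ell},\qquad T=\lceil m^4\Lambda^5\ell^{11}\rceil .$$

*Let $Q$ be $1$-Lipschitz and star-concave about a maximizer $a^*\in B$. Suppose that all $\varepsilon$-optimal actions lie within distance $1/\varepsilon$ of $a^*$. Run Algorithm 1 with any critic $Q_\psi$ satisfying $\|Q_\psi-Q\|_\infty\le\varepsilon\delta/T^2$. Then the output is $2\varepsilon$-optimal for $Q$ with probability at least $1-\delta$.*

Other Lipschitz constants and initial radii are handled by rescaling, and enter the number of rounds only through logarithms. The superlevel sets of $Q$ need not be convex. The learned critic $Q_\psi$ need not be unimodal or continuous.

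## 6. Conclusions

Selection among a constant number of Gaussian proposals per round can achieve near-greedy policy improvement in high dimension, provided that the actor learns from the rankings. Three proposals suffice for quasi-concave critics without plateaus. Two suffice for Lipschitz star-concave critics with a bounded near-optimal set. In both cases, a fixed-temperature entropy bonus and suitable learning rates prevent premature collapse.

The results concern a fixed critic and a separate full-covariance actor for each state. The learning rates are conservative, and the logarithmic factors have not been optimized. We have not proved that the entropy bonus is necessary. It also remains open whether two proposals suffice for the critics of Proposition 3, and whether $m^3$ can be reduced to $m^2$.

## Appendix A

This appendix proves Proposition 1.

*Proof.* Fix the procedure's internal randomness. Each round has at most $(L!)^{T-1}$ possible histories, so at most $LT(L!)^{T-1}$ points can ever be proposed. If $a^*$ is uniform in $B$, each of these points is within distance $\varepsilon$ of $a^*$ with probability at most $\varepsilon^m$. Take a union bound and average over the internal randomness. Some $a^*$ satisfies the averaged bound. ∎

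## Appendix B

This appendix studies the expected update. Fix a round, condition on the past and drop the index $t$. Let $f$ be the function used for ranking. Let $\nu$ be the standard Gaussian measure and let $X\sim\nu$. Define

$$w(x)=L\,\mathbb E[\text{weight assigned to the first proposal}\mid x_1=x].$$

Then $|w|\le C$ and $\mathbb Ew(X)=0$. Moreover, $w(x)$ is a nondecreasing function of $f(\mu+Ax)$. By exchangeability,

$$g:=\mathbb Ev=\mathbb E[w(X)X],\qquad M:=\mathbb ES=\mathbb E[w(X)XX^\top].$$

**Lemma 1.** *Let $b$ be a centre of $f$. Put $u=A^{-1}(b-\mu)$, $r=|u|$ and $D=\langle g,u\rangle-\operatorname{tr}M$. Then:*

*(a) $|\operatorname{tr}M|\le C\sqrt m$.*

*(b) $D=\frac{d}{d\lambda}\mathbb E\,w((1-\lambda)X+\lambda u)\big|_{\lambda=0}\ge0$.*

*(c) If $r\le e^{\ell/4}$, then $-u^\top Mu\le r\big(\sqrt\ell\,D+C\sqrt m\big)$.*

*Proof.* Put $Z=|X|^2-m$. Since $\mathbb Ew=0$, we have $\operatorname{tr}M=\mathbb E[wZ]$. Part (a) follows from $\mathbb EZ^2=2m$.

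Because $b$ is a centre, $w((1-\lambda)x+\lambda u)\ge w(x)$. Let $k\ge0$ be Lipschitz and let $\varphi_m$ be the density of $\nu$. The quantity

$$\mathbb E\big[k(X)\,w((1-\lambda)X+\lambda u)\big]=\int w(x)\,(k\varphi_m)\Big(\frac{x-\lambda u}{1-\lambda}\Big)(1-\lambda)^{-m}\,dx$$

is minimized over $\lambda\in[0,1)$ at $\lambda=0$. Dominated convergence allows us to differentiate the right side there. This gives

$$\mathbb E[w\,\mathcal Lk]\ge0,\qquad \mathcal Lk:=k(X)\big(\langle X,u\rangle-Z\big)+\langle\nabla k(X),X-u\rangle.\tag{4}$$

Taking $k=1$ proves (b).

For (c), assume $r>0$ and put $y=\langle X,u\rangle/r$. Apply (4) to

$$k=(\sqrt\ell+y)_+=\sqrt\ell+y+k_-,\qquad k_-=(-\sqrt\ell-y)_+ .$$

The operator $\mathcal L$ is linear, so we treat the three terms separately. The constant contributes $\sqrt\ell\,D$. Next, $\mathcal Ly=r(y^2-1)+y(1-Z)$, so

$$\mathbb E[w\,\mathcal Ly]\le u^\top Mu/r+C\sqrt m .$$

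Finally,

$$|\mathcal Lk_-|\le\mathbf 1\{y<-\sqrt\ell\}\,\big(ry^2+|yZ|+|y|+r\big).$$

The bracket has $L^2$ norm at most $C(r+\sqrt m)$, and the event has probability at most $e^{-\ell/2}$. By Cauchy–Schwarz, this term contributes at most $C(r+\sqrt m)e^{-\ell/4}\le C\sqrt m$. Hence $0\le\sqrt\ell\,D+u^\top Mu/r+C\sqrt m$, which is (c). ∎

**The capped run.** Suppose now that $Q$ has no plateau below $\tau$ and that $\{Q\ge\tau\}$ has positive volume. Take $f=\min\{Q,\tau\}$. Call a proposal with $Q\ge\tau$ a *hit*. The runs on $Q$ and on $f$ can be coupled to make the same proposals up to and including the first hit. They therefore have the same probability of making no hit.

Let $\rho$ be the probability that one proposal in the current round is a hit, and set

$$p(x)=\nu\{x':f(\mu+Ax')\ge f(\mu+Ax)\}.$$

On hits, $p(X)=\rho$. Conditionally on no hit, $p(X)$ is uniform on $(\rho,1)$, because there are no plateaus. Thus $K_p=\{x:p(x)\le p\}$ has measure $p$ for $p\in(\rho,1)$. Write $K_\rho$ for the set of hits.

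If $x$ is not a hit, the number of proposals ranked above it is binomial with parameters $L-1$ and $p(x)$. Hence $w(x)=W(p(x))$, where

$$W(p)=L\sum_{i=1}^L\omega_i\binom{L-1}{i-1}p^{i-1}(1-p)^{L-i}.$$

This polynomial has integral zero over $[0,1]$. For $0<p<1$ it satisfies

$$-W'(p)=L(L-1)\sum_{i=1}^{L-1}(\omega_i-\omega_{i+1})\binom{L-2}{i-1}p^{i-1}(1-p)^{L-1-i}>0.\tag{5}$$

On hits, $w$ is constant. Since $\mathbb Ew=0$, this constant is $\bar W=\rho^{-1}\int_0^\rho W$. Consequently,

$$w=W(1)+\big(\bar W-W(\rho)\big)\mathbf 1_{K_\rho}+\int_\rho^1(-W'(p))\,\mathbf 1_{K_p}\,dp,\tag{6}$$

and $0\le\bar W-W(\rho)\le C\rho$.

**Lemma 2.** *In the capped run, the probability that there is no hit and $\sum_{t<T}\rho_t>\ell$ is at most $e^{-\ell}$.*

*Proof.* We have $(1-\rho)^Le^\rho\le1$. Hence $\mathbf 1\{\text{no hit before round }t\}\exp(\sum_{s<t}\rho_s)$ is a supermartingale starting at $1$. Apply Markov's inequality. ∎

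## Appendix C

This appendix proves Proposition 2. Fix a centre $b\in2B$, and put $u_t=A_t^{-1}(b-\mu_t)$ and $r_t=|u_t|$. By (2), $5\le R\le e^{\ell/16}$. Expectations within a round are conditional on the past.

**One step.** Let $E_t$ be the event that

$$|x_i|^2\le m\ell\quad\text{and}\quad\langle x_i,u_t\rangle^2\le\ell r_t^2\qquad\text{for all }i.$$

Gaussian tail bounds give $\Pr(E_t^c)\le Ce^{-\ell/4}$. Drop the index $t$ and suppose that $r\le R$, so that $\beta r\sqrt\ell\le\eta$. Define

$$\xi=2\eta\langle u,v\rangle+\beta u^\top Su .$$

On $E_t$ we have

$$|v|^2\le Cm\ell,\qquad\beta\|S\|\le1,\qquad\beta^2|Su|^2\le C\eta^2m\ell,\qquad|\xi|\le C\eta r\sqrt\ell.\tag{7}$$

The update gives $u_{t+1}=e^{-(\beta S+\alpha I)/2}z$ with $z=u-\eta v$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,

$$e^\alpha r_{t+1}^2\le|z|^2-\beta z^\top Sz+\beta^2|Sz|^2\le r^2-\xi+5\eta^2|v|^2+3\beta^2|Su|^2 .$$

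Now use (7), together with $1-\alpha\le e^{-\alpha}\le1-\alpha/2$ and $\alpha|\xi|\le\alpha r^2/4+C\eta^2\ell$. On $E_t$ we obtain

$$r_{t+1}^2-r^2\le-\frac{\alpha r^2}4-\xi+C\eta^2m\ell.\tag{8}$$

Lemma 1 and $\beta r\sqrt\ell\le\eta$ give

$$\mathbb E\xi=2\eta(D+\operatorname{tr}M)+\beta u^\top Mu\ge(2\eta-\beta r\sqrt\ell)D-C\eta\sqrt m\ge-C\eta\sqrt m .$$

Also $\mathbb E\xi^2\le C\eta^2r^2$. By Cauchy–Schwarz, replacing $\xi$ with $\bar\xi=\xi\mathbf 1_{E_t}$ changes its mean by at most $C\eta Re^{-\ell/8}\le C\eta$.

**Proof of (a).** Let $\Delta_t$ be the right side of (8) with $\bar\xi$ in place of $\xi$. Condition (2) gives

$$\alpha R^2\ge\ell^3(\eta^2m+\eta\sqrt m).$$

Hence $\mathbb E\Delta_t\le-\alpha R^2/32$ whenever $R/2\le r_t\le R$. Moreover, $|\bar\xi|\le C\beta\ell R^2$. With $\theta=2\ell/R^2$, Hoeffding's lemma gives, in this range,

$$\log\mathbb Ee^{\theta\Delta_t}\le-\frac{\alpha\ell}{16}+C\beta^2\ell^4\le0.\tag{9}$$

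On $E_t$, a step from any $r_t\le R$ increases $r_t^2$ by at most $C(\beta\ell+\beta^2m\ell^2)R^2\le R^2/4$. Initially $r_0\le2<R/2$.

Suppose that all the events $E_t$ occur and that $r_t$ first exceeds $R$ at time $t_*\le T$. Let $s-1$ be the last earlier time with $r_{s-1}<R/2$. Then $r_s^2\le R^2/2$, and $r_t\in[R/2,R]$ for $s\le t<t_*$. By (8),

$$\sum_{s\le t<t_*}\Delta_t\ge R^2/2 .$$

For each fixed $s$, consider the process $\exp(\theta\sum_{s\le t<j}\Delta_t)$, stopped at the first $j\ge s$ with $r_j\notin[R/2,R]$. It is a supermartingale by (9). Ville's inequality bounds its probability of reaching $e^{\theta R^2/2}=e^\ell$ by $e^{-\ell}$. A union bound over $s$ and over the events $E_t^c$ proves (a).

**Proof of (b).** Draw $b$ uniformly from the given set of centres, independently of the run. If $\det A_T<(\varepsilon/(2R))^m$, the ellipsoid $\mu_T+RA_TB$ contains at most half of that set. Part (a) therefore gives

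$$\Pr\big(\det A_T<(\varepsilon/(2R))^m\big)\le2\Pr(b\notin\mu_T+RA_TB)\le CTe^{-\ell/4}.$$

Finally, $\log(2R/\varepsilon)\le\Lambda+\ell\le2\Lambda\ell$. ∎

## Appendix D

This appendix proves Proposition 3. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

We use the following theorem of Borell (2008). Let $K,K'$ be Borel sets with Gaussian measures in $(0,1)$. If $s,s'>0$ satisfy $s+s'\ge1$ and $|s-s'|\le1$, then

$$\Phi^{-1}(\nu(sK+s'K'))\ge s\,\Phi^{-1}(\nu(K))+s'\,\Phi^{-1}(\nu(K')).$$

**Lemma 3.** *If $Q$ is quasi-concave, every round of the capped run satisfies $\operatorname{tr}M\le-\chi(\omega)+C\rho$.*

*Proof.* Define $J(p)=\Phi^{-1}(p)\,\varphi(\Phi^{-1}(p))$, with $J(0)=J(1)=0$. Note that $|J|\le1$.

Let $K$ be convex with $\nu(K)=p\in(0,1)$. Apply Borell's theorem with $K'=K$ and $s=s'=\lambda/2$. This gives $\nu(\lambda K)\ge\Phi(\lambda\Phi^{-1}(p))$ for $\lambda\ge1$, with equality at $\lambda=1$. Differentiating there yields

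$$\mathbb E\big[\mathbf 1_K(X)(m-|X|^2)\big]\ge J(p).\tag{10}$$

Equality holds for half-spaces, and also when $p\in\{0,1\}$.

Each $K_p$ in (6) is a strict or non-strict superlevel set of a quasi-concave function, so it is convex. Substituting (6) into $\operatorname{tr}M=\mathbb E[w(X)(|X|^2-m)]$ and using (10), we get

$$\operatorname{tr}M\le-\int_0^1(-W'(p))J(p)\,dp+C\rho .$$

For an uncapped linear critic, all the $K_p$ are half-spaces. The same calculation then shows that the integral equals $-\operatorname{tr}M=-\sum_i\omega_i\mathbb EZ_{(i)}^2=\chi(\omega)$. ∎

For $\omega=(1,1,-2)$ we have $W(p)=3-9p^2$. Integration by parts gives

$$\chi=18\int z\,\Phi(z)\varphi(z)^2\,dz=9\int\varphi(z)^3\,dz=\frac{3\sqrt3}{2\pi}.$$

For a rule that retains the best $k$ proposals, (5) is proportional to $p^{k-1}(1-p)^{L-k-1}$. When $k>L/2$ and $p>1/2$, this is larger at $p$ than at $1-p$. Since $J(p)=-J(1-p)>0$ there, we get $\chi>0$.

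*Proof of Proposition 3.* It suffices to bound the probability that the capped run makes no hit. For large $C_0$, the parameters satisfy (2) and $CTe^{-\ell/4}\le\delta$. Every point of $B\cap\{Q\ge\tau\}$ is a centre of $f$, so Proposition 2(b) applies.

The update gives the exact identity

$$\log\det A_T=\frac\beta2\sum_{t<T}\operatorname{tr}S_t+\frac{\alpha mT}2 .$$

Because the weights sum to zero, $\operatorname{tr}S_t=\sum_i\omega_i(|x_{(i)}|^2-m)$. Its conditional second moment is at most $Cm$.

Replace $\operatorname{tr}S_t$ by zero whenever some $|x_i|^2$ exceeds $m\ell$. The probability that this happens in any round is at most $CTe^{-\ell/4}$. The truncated variable is bounded by $Cm\ell$. Truncation changes the conditional mean by at most $C\sqrt m\,e^{-\ell/8}\le\chi/4$.

By Azuma's inequality, the sum of the truncated variables exceeds the sum of their conditional means by more than $\chi T/4$ with probability at most $\exp(-cT/(m\ell)^2)\le e^{-\ell}$.

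Now apply Lemmas 2 and 3. Outside an event of probability $CTe^{-\ell/4}$, the absence of a hit implies

$$\log\det A_T\le\frac\beta2\Big(-\frac{\chi T}2+C\ell+\frac T\ell\Big)\le-\frac{\chi\beta T}8\le-\frac\chi8\,m\Lambda\ell^2<-2m\Lambda\ell .$$

By Proposition 2(b), this inequality holds with probability at most $CTe^{-\ell/4}$. The probability of no hit is therefore at most $\delta$. ∎

## Appendix E

This appendix proves Corollary 1.

*Proof.* Fix a state and write $Q=Q^\pi(s,\cdot)$. Extend $Q$ outside $\mathbb A$ by the value $\min_{\mathbb A}Q-1-\operatorname{dist}(a,\mathbb A)$. The extension induces the stated ranking, is quasi-concave, and has no plateau below its maximum.

Let $a^*$ be a maximizer and let $\lambda=\epsilon/(2G)$. Under either assumption, every point of $a^*+\lambda(\mathbb A-a^*)$ is $\epsilon$-optimal. This set lies in $B$ and has volume at least $(\lambda/m)^m\operatorname{vol}(B)=\varepsilon^m\operatorname{vol}(B)$. Proposition 3 with $\tau=\max\{Q(a^*)-\epsilon,\min_{\mathbb A}Q\}$ gives a feasible $\epsilon$-optimal action. A union bound over states proves the first claim.

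Let $\mathcal T$ be the optimal Bellman operator and let $\mathcal T^e$ be the Bellman operator of $\pi^e$. We have shown that

$$\mathcal T^eV^\pi\ge\mathcal TV^\pi-\epsilon\ge V^\pi-\epsilon .$$

By monotonicity, $(\mathcal T^e)^{j+1}V^\pi\ge(\mathcal T^e)^jV^\pi-\gamma^j\epsilon$. Summing over $j\ge1$ gives $V^{\pi^e}\ge\mathcal TV^\pi-\epsilon/(1-\gamma)$. The second claim follows because $\mathcal T$ is a $\gamma$-contraction with fixed point $V^*\ge V^{\pi^e}$. ∎

## Appendix F

This appendix proves Proposition 4. Put $h(a)=Q(a^*)-Q(a)$ and $\tau=Q(a^*)-\varepsilon$. We first analyze the capped run on $Q$ and treat the critic error at the end. For large $C_0$, the parameters satisfy (2) and $CTe^{-\ell/4}\le\delta/2$.

**Geometry.** By star-concavity, each ray from $a^*$ meets a positive level set of $h$ at most once. Thus $Q$ has no plateau below $\tau$.

If $|b-a^*|\le\varepsilon$, star-concavity and the Lipschitz condition give

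$$h((1-\lambda)a+\lambda b)\le(1-\lambda)h(a)+\lambda\varepsilon\le\max\{h(a),\varepsilon\}.$$

Hence the ball $a^*+\varepsilon B\subseteq2B$ consists of centres of $f$, and both parts of Proposition 2 apply.

We also have

$$\varepsilon^2|a-a^*|\le h(a)\le|a-a^*|\qquad\text{whenever }h(a)>\varepsilon.\tag{11}$$

The upper bound is the Lipschitz condition. The lower bound is immediate when $|a-a^*|\le1/\varepsilon$. Otherwise, consider the point of the segment $[a^*,a]$ at a distance $s>1/\varepsilon$ from $a^*$. It is not $\varepsilon$-optimal, so $\varepsilon<s\,h(a)/|a-a^*|$. Let $s$ decrease to $1/\varepsilon$.

From now on, $u$, $r$, $D$, $\xi$ and $E_t$ refer to the centre $a^*$.

**Lemma 4.** *Every round satisfies $D\ge c(1-4\rho)/\Lambda$.*

*Proof.* Since $D\ge0$, we may assume $\rho\le1/4$. Put $H(x)=h(\mu+Ax)$, and let $\Gamma$ be the distribution function of $H(X)$. Put $V=\mu+AX-a^*$ and $\sigma^2=\mathbb E|V|^2$.

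Markov's inequality gives $\Pr(|V|>3\sigma)\le1/9$. Some coordinate of $V$ has second moment at least $\sigma^2/m$. Every nondegenerate real Gaussian $Y$ satisfies $\Pr(|Y|\le s\sqrt{\mathbb EY^2})\le Cs$. Hence $\Pr(|V|<c\sigma/\sqrt m)\le1/8$ for a small enough $c$.

Let $\mathcal G$ be the set of samples for which

$$\tfrac14<\Gamma(H)<\tfrac34\qquad\text{and}\qquad c\sigma/\sqrt m\le|V|\le3\sigma .$$

Then $\nu(\mathcal G)\ge1/4$. On $\mathcal G$ we have $H>\varepsilon$. By (11), the values of $\log H$ on $\mathcal G$ lie in an interval of length $C\Lambda$.

Let $x\in\mathcal G$ and $x_\lambda=(1-\lambda)x+\lambda u$. Star-concavity gives $H(x_\lambda)\le e^{-\lambda}H(x)$. By (5), $-W'\ge c$ on $[1/4,3/4]$. Therefore

$$\begin{aligned}w(x_\lambda)-w(x)&\ge W\big(\Gamma(\max\{\varepsilon,e^{-\lambda}H(x)\})\big)-W\big(\Gamma(H(x))\big)\\&\ge c\,\nu\{x'\in\mathcal G:\ e^{-\lambda}H(x)<H(x')\le H(x)\}.\end{aligned}$$

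Outside $\mathcal G$, the left side is still nonnegative. Let $X'$ be an independent copy of $X$. By symmetry,

$$\mathbb E[w(X_\lambda)-w(X)]\ge\frac c2\Pr\big(X,X'\in\mathcal G,\ |\log H(X)-\log H(X')|<\lambda\big).$$

Cover the values of $\log H$ on $\mathcal G$ by at most $C\Lambda/\lambda$ disjoint half-open intervals of length $\lambda$. By Cauchy–Schwarz, both samples belong to $\mathcal G$ and fall in the same interval with probability at least $\nu(\mathcal G)^2\lambda/(C\Lambda)$. Divide by $\lambda$, let $\lambda\to0$ and use Lemma 1(b). ∎

**Decrease of the potential.** Suppose that $r_t\le R$, and drop the index $t$ where no confusion arises. Define

$$\zeta=\frac\beta2\operatorname{tr}S-\frac{\beta}{4\eta}\,\xi,\qquad\Delta'_t=\zeta\mathbf 1_{E_t}+\frac{\alpha m}2-\frac{\beta^2\ell^2r^2}{16}+C\beta\eta m\ell .$$

Since $\alpha/\eta=\beta\ell^2$, equations (3) and (8) give $F_{t+1}-F_t\le\Delta'_t$ on $E_t$. By Lemma 1(c) and $\beta r\sqrt\ell\le\eta$,

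$$\mathbb E\zeta=-\frac\beta2D-\frac{\beta^2}{4\eta}u^\top Mu\le-\frac\beta4D+\frac{C\beta^2\sqrt m\,r}{\eta}.$$

On $E_t$ we have $|\zeta|\le C\beta(m\ell+r\sqrt\ell)\le C$, and the same bound holds for $(\mathbb E\zeta^2)^{1/2}$. Truncation therefore changes the mean by at most $Ce^{-\ell/8}\le C\beta^2$. Hoeffding's lemma gives

$$\begin{aligned}\log\mathbb Ee^{\Delta'_t}\le{}&-\frac\beta4D+\beta^2\Big(\frac{C\sqrt m\,r}\eta+C\ell r^2-\frac{\ell^2r^2}{16}\Big)\\&+\frac{\alpha m}2+C\beta\eta m\ell+C\beta^2m^2\ell^2 .\end{aligned}$$

Maximizing over $r$ bounds the second term by $C\beta^2m/(\eta\ell)^2=C\beta/(\Lambda\ell^5)$. Each of the last three terms is at most $C\beta/(\Lambda\ell)$. Lemma 4 now yields

$$\log\mathbb Ee^{\Delta'_t}\le-\frac{c\beta}\Lambda+\frac{C\beta\rho_t}\Lambda .$$

It follows that

$$\exp\sum_{s<t}\Big(\Delta'_s+\frac{c\beta}\Lambda-\frac{C\beta\rho_s}\Lambda\Big),$$

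stopped when $r_t$ first exceeds $R$, is a supermartingale. Its final value exceeds $e^\ell$ with probability at most $e^{-\ell}$.

Combine this with Proposition 2(a), Lemma 2, the bounds on $\Pr(E_t^c)$, and $F_0\le1$. Outside an event of probability $CTe^{-\ell/4}$, the absence of a hit implies

$$\log\det A_T\le F_T\le3\ell-\frac{c\beta T}\Lambda\le3\ell-c\,m\Lambda\ell^2<-2m\Lambda\ell .$$

By Proposition 2(b), we conclude that, with probability at least $1-\delta/2$, the capped run makes a hit and satisfies $r_t\le R$ throughout.

**Critic error.** Put $\kappa=\varepsilon\delta/T^2$, and couple the run on $Q_\psi$ with the capped run. Before the first hit, their rankings can differ only if two proposals have gaps $h,h'>\varepsilon$ with $|h-h'|\le2\kappa$.

Consider a round with $r\le R$, and let $0<\lambda\le1/2$. The vector $X_\lambda=(1-\lambda)X+\lambda u$ has law $\mathcal N(\lambda u,(1-\lambda)^2I)$. By Pinsker's inequality, its total variation distance from $\nu$ is at most $C\lambda(r+\sqrt m)\le C\lambda R$. Since $H(X_\lambda)\le(1-\lambda)H(X)$, every $s>0$ satisfies

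$$\Pr\Big(s<H(X)\le\frac s{1-\lambda}\Big)\le\Pr(H(X_\lambda)\le s)-\Pr(H(X)\le s)\le C\lambda R .$$

Condition on one gap $h'>\varepsilon$, and take $s=h'-3\kappa$ and $\lambda=5\kappa/\varepsilon$. The interval above then contains $[h'-2\kappa,h'+2\kappa]$.

Sum over all pairs and all rounds. The probability that the rankings first differ before a hit, in a round with $r_t\le R$, is at most

$$CTR\,\kappa/\varepsilon=C\delta R/T\le\delta/2 .$$

Hence the run on $Q_\psi$ makes a hit with probability at least $1-\delta$. Its output has a $Q_\psi$-value at least as large as that of the hit. The gap of the output is therefore at most $\varepsilon+2\kappa\le2\varepsilon$. ∎
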